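\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathsf{T}}
\def\ba{\boldsymbol{a}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\calA{\mathcal{A}}
\def\calC{\mathcal{C}}
\def\calL{\mathcal{L}}
\def\calR{\mathcal{R}}
\def\calW{\mathcal{W}}

\begin{document}
\title[Multi-layered cakes among many groups]{Envy-free division of multi-layered cakes among many groups with monotone valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cake with $m$ layers is to be entirely shared among $n$ agents forming $q$ groups. Each group must receive at most one interval in each layer, and its intervals must not overlap. Igarashi and Meunier proved that an envy-free division of this kind exists, for closed preferences and groups of almost equal size, when $q$ is a prime power and $m\le q\le n$. We show that, for continuous monotone valuations, such a division exists for \emph{every} $q$ with $24m^2\le q\le n$. In particular, the existence question of Hosseini, Igarashi, and Searns (IJCAI, 2020) has a positive answer whenever $n\ge 24m^2$. For the same valuations, the group sizes can even be prescribed arbitrarily, provided that none exceeds $n/(24m^2)$. In both results, no group uses more than two layers, and the preferences of one ``birthday'' agent need not be known. Instead of equivariant topology, we use an auxiliary envy-free division to rearrange the layers into a single interval whose envy-free divisions respect the constraints.

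For two layers, we determine exactly which group sizes can be guaranteed for continuous monotone valuations and a birthday agent: with at least two groups, it is necessary and sufficient that no size exceeds $\lceil n/2\rceil$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a music school has $n$ pupils and $m$ rehearsal rooms, all open during the same afternoon. The pupils are to be split into ensembles (so many trios, so many quartets, one choir), and each ensemble needs a timetable. An ensemble cannot be in two rooms at once, and it should not have to come back to a room it has left. One pupil cares mostly about the room with the grand piano, while another values only the first two hours. Can the school form the ensembles and hand out all the room time so that no pupil would rather have the timetable of another ensemble?

With a single room, this is classical cake-cutting, and the answer is positive. An interval can be cut into connected pieces in an \emph{envy-free} way, both for individual agents~\cite{stromquist,su,woodall} and for groups of any prescribed sizes~\cite{SS}. With several rooms, we get the multi-layered problem of Hosseini, Igarashi, and Searns~\cite{HIS}. Each room is a \emph{layer}. A division is \emph{feasible} if nobody holds two layers at the same time, and it is \emph{contiguous} if nobody holds more than one interval of a layer. Hosseini et al.\ asked whether $n\ge m$ agents with additive nonnegative valuations always have an envy-free division of the whole cake that is feasible and contiguous.

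The main result on this question is due to Igarashi and Meunier~\cite[Theorem~1]{IM}. They consider $q$ groups, with $m\le q\le n$, and agents with closed preferences. They prove that a feasible and contiguous envy-free division exists if $q$ is a prime power and the group sizes are only required to differ by at most one. Their division even accommodates a \emph{birthday agent}, whose preferences are unknown and who picks her piece first. Both restrictions, on $q$ and on the sizes, reflect the use of Volovikov's theorem~\cite{volovikov}, which is applied to a group of prime power order permuting the pieces. For arbitrary closed preferences the restriction on $q$ cannot be dropped, even with one layer~\cite{AK}. As Igarashi and Meunier point out, however, this says nothing about agents with natural valuation functions.

We remove both restrictions for agents with continuous monotone valuations, when the groups are sufficiently many or sufficiently small. This class of valuations contains the additive ones of Hosseini et al. Our first result (Theorem~\ref{thm:equal}) gives a feasible and contiguous envy-free division among $q\le n$ groups of almost equal size for every
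\[
q>(4m-2)(6m-5)\,,
\]
and thus for every $q\ge 24m^2$. The arithmetic of $q$ plays no role. Taking $q=n$ answers the question of Hosseini et al.\ for all $n\ge 24m^2$. Our second result (Theorem~\ref{thm:sizes}) allows the group sizes to be prescribed, as long as any $6m-5$ groups contain together fewer than $n/(4m-2)$ agents. This holds for instance if no size exceeds $n/(24m^2)$. Some upper bound on the sizes is unavoidable, since a group much larger than $n/m$ cannot be guaranteed (Proposition~\ref{prop:upper}). The divisions we obtain are also simple. They consist of at most $q+4(m-1)$ intervals, at most two per group, whereas those of~\cite{IM} may consist of $mq$ intervals.

For two layers and the same valuations, we obtain a complete answer (Theorem~\ref{thm:two}). With at least two groups, a list of sizes can be guaranteed if and only if no size exceeds $\lceil n/2\rceil$. All three theorems are stated and proved with a birthday agent.

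Our results do not contain the theorem of Igarashi and Meunier, which applies to more general preferences and to all prime powers $q\ge m$, and which cuts all layers at the same positions. For $m\ge 3$, we leave the range $m\le q\le(4m-2)(6m-5)$ untouched.

\smallskip
\noindent
{\bf Related work}
Hosseini et al.~\cite{HIS} obtained feasible and contiguous envy-free divisions of two layers among two agents, and among three agents with at most two distinct valuations. The proof of the prime power theorem of Igarashi and Meunier follows a method of Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ}. Igarashi and Meunier also gave a Sperner-type proof for two layers and three groups of almost equal size~\cite[Theorem~2]{IM}. That proof singles out the layer preferred by a majority, and uses monotonicity to show that this layer stays popular when the other one is cut. It is the closest precursor of our arguments, in which popular pieces play a similar role. For the weaker notion of proportionality and additive valuations, existence is known for all $q$ with $m\le q\le n$~\cite[Theorem~5]{IM}; see also Sanpui~\cite{sanpui} for procedures.

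For one layer, birthday divisions go back to Woodall~\cite{woodall}, and groups of prescribed sizes were treated by Segal-Halevi and Suksompong~\cite{SS}; see also Meunier and Su~\cite{MS}. Like Asada et al.~\cite{asada} and Igarashi and Meunier, we follow the idea of Gale~\cite{gale} of finding a fractional assignment first and rounding it afterwards.

A gap between prime powers and other numbers of agents also appears in the work of Kawase, Roy, and Sanpui~\cite{KRS} on envy-free division into pieces of equal length, where the parameter of interest is the number of cuts. Several cakes are divided simultaneously in~\cite{CNS,NSZ}, but without a non-overlapping constraint.

\section{Model}\label{sec:model}

We use the valuation model of~\cite{IM}. Throughout, there are $m\ge2$ layers and $n\ge2$ agents, and $[k]$ stands for $\{1,\ldots,k\}$. Each \emph{layer} is a copy of $[0,1]$. A \emph{layered piece} is a tuple $\calL=(L_\ell)_{\ell\in[m]}$, where $L_\ell$ is a finite union of closed intervals of layer $\ell$. Its \emph{length} $\mu(\calL)$ is the sum of the Lebesgue measures of the $L_\ell$. We identify layered pieces that differ by finitely many points, and set operations are understood layer by layer. Thus $\calL\subsetneq\calL'$ means that $\calL\subseteq\calL'$ and $\mu(\calL)<\mu(\calL')$; we then say that $\calL'$ \emph{strictly contains} $\calL$. The layered piece $\calL$
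\begin{itemize}
\item \emph{meets} layer $\ell$ if $L_\ell$ has positive measure;
\item is \emph{contiguous} if each $L_\ell$ is an interval, possibly empty;
\item is \emph{non-overlapping} if the sets $L_\ell$, seen as subsets of $[0,1]$, have pairwise disjoint interiors.
\end{itemize}
A \emph{multi-division} is a tuple $\calA=(\calA_1,\ldots,\calA_q)$ of layered pieces that cover all layers and whose pairwise intersections have length zero. It is \emph{contiguous} if all the $\calA_j$ are contiguous, and \emph{feasible} if they are all non-overlapping. The distance between two layered pieces is $\mu(\calL\triangle\calL')$, and multi-divisions converge if they converge piece by piece.

Agent $i$ has a \emph{valuation} $v_i$, which is a real function on the layered pieces. It is \emph{continuous} if it is so for this distance. It is \emph{monotone} if $\calL\subseteq\calL'$ implies $v_i(\calL)\le v_i(\calL')$, and \emph{strictly monotone} if $\calL\subsetneq\calL'$ implies $v_i(\calL)<v_i(\calL')$. The valuations of~\cite{HIS}, which we call \emph{additive}, are obtained by integrating a nonnegative density over each layer and summing over the layers. They are continuous and monotone. A layered piece $\calA_j$ is \emph{preferred} by agent $i$ in $\calA$ if $v_i(\calA_j)\ge v_i(\calA_{j'})$ for all $j'\in[q]$.

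Agent $n$ is the \emph{birthday agent}, and her valuation is never used. Given $\calA$ and $j^*\in[q]$, an \emph{envy-free assignment with birthday choice $j^*$} is a map $\pi\colon[n]\to[q]$ such that
\begin{itemize}
\item $\pi(n)=j^*$, and
\item every agent $i\in[n-1]$ prefers $\calA_{\pi(i)}$ in $\calA$.
\end{itemize}
The sets $\pi^{-1}(j)$ are the \emph{groups}. If the birthday agent chooses a piece she prefers, then nobody envies another group.

\section{Envy-free division along a tour of the layers}\label{sec:tour}

We begin with the statement for groups of almost equal size.

\begin{theorem}\label{thm:equal}
Let $n$ agents have continuous monotone valuations on a cake with $m$ layers, and let $q$ be any integer with
\[
(4m-2)(6m-5)<q\le n\,.
\]
Then there is a feasible and contiguous multi-division into $q$ layered pieces with the following properties:
\begin{itemize}
\item for every birthday choice, there is an envy-free assignment whose group sizes differ by at most one;
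\item every layered piece meets at most two layers, and at most $4(m-1)$ of them meet two layers.
\end{itemize}
\end{theorem}

The same construction handles prescribed sizes.

\begin{theorem}\label{thm:sizes}
Let $n$ agents have continuous monotone valuations on a cake with $m$ layers. Let $k_1,\ldots,k_q$ be positive integers with sum $n$ such that
\[
\sum_{j\in J}k_j<\frac{n}{4m-2}\qquad\text{for every $J\subseteq[q]$ with $|J|\le 6m-5$.}
\]
Then there is a feasible and contiguous multi-division into $q$ layered pieces with the following properties:
\begin{itemize}
\item for every birthday choice, there is an envy-free assignment $\pi$ with $|\pi^{-1}(j)|=k_j$ for all $j\in[q]$;
\item every layered piece meets at most two layers, and at most $4(m-1)$ of them meet two layers.
\end{itemize}
\end{theorem}

Since $(4m-2)(6m-5)<24m^2$, Theorem~\ref{thm:equal} applies if $24m^2\le q\le n$, and Theorem~\ref{thm:sizes} applies if $k_j\le n/(24m^2)$ for all $j$. For example, Theorem~\ref{thm:equal} covers ten layers and $q=2520$, although every prime power dividing $2520$ is smaller than the number of layers. In Theorem~\ref{thm:sizes} the sizes may be pairwise distinct, so that no two groups are interchangeable.

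Let us explain the idea of the proof. One can always cut the layers into intervals, glue these intervals into one long cake, and divide that cake without envy. The trouble is that a connected piece of the long cake may be overlapping or non-contiguous in the original cake. We therefore divide twice. The first division has only $4m-2$ pieces, all equally popular, and it need not be feasible. We use its pieces lying within one layer as \emph{anchors}, and glue the cake so that any connected piece violating a constraint strictly contains an anchor. The second division is made along this new gluing. If one of its pieces strictly contained an anchor, then all agents who preferred this anchor in the first division would have to fit into the few pieces straddling a gluing point. There are too many such agents for that.

\subsection{Tools: fractional assignments}\label{subsec:tools}

The three lemmas of this subsection are standard. We include their short proofs because we need them in a particular form.

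A \emph{demand vector} is a vector $\ba=(a_1,\ldots,a_q)$ of nonnegative reals with sum $n-1$. Let $\calW$ be the set of nonnegative $(n-1)\times q$ matrices all of whose rows sum to $1$. A multi-division $\calA$ \emph{realizes} $\ba$ if there is a matrix $W=(w_{ij})\in\calW$, called a \emph{witness}, such that
\begin{itemize}
\item $w_{ij}>0$ only if agent $i$ prefers $\calA_j$ in $\calA$, and
\item $\sum_{i=1}^{n-1}w_{ij}=a_j$ for all $j\in[q]$.
\end{itemize}
We denote by $\Delta_{q-1}$ the set of nonnegative vectors of $\R^q$ with sum $1$. The first lemma is a fractional form of the one-layer existence theorems; compare~\cite{asada,gale,MS,SS}.

\begin{lemma}\label{lem:fixed}
Assume that the valuations are continuous and strictly monotone. Let $\x\mapsto\calA(\x)$ be a continuous map from $\Delta_{q-1}$ to the multi-divisions into $q$ layered pieces, such that $\mu(\calA_j(\x))=0$ whenever $x_j=0$. Then every demand vector $\ba$ is realized by some $\calA(\x)$.
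\end{lemma}

\begin{proof}
For $W\in\calW$, set $e_j(W)=a_j-\sum_iw_{ij}$, and let $B(W)$ be the set of points $\y\in\Delta_{q-1}$ maximizing $\sum_jy_je_j(W)$. For $\x\in\Delta_{q-1}$, let $D(\x)$ be the set of matrices in $\calW$ whose entry $(i,j)$ is zero unless agent $i$ prefers $\calA_j(\x)$ in $\calA(\x)$. The correspondence $(\x,W)\mapsto B(W)\times D(\x)$ on the compact convex set $\Delta_{q-1}\times\calW$ has nonempty convex values. Its graph is closed, because the functions $e_j$ and $\x\mapsto v_i(\calA_j(\x))$ are continuous. By Kakutani's fixed point theorem~\cite{kakutani}, there is a pair $(\x,W)$ with $\x\in B(W)$ and $W\in D(\x)$.

The numbers $e_j(W)$ sum to zero. Suppose that one of them, say $e_j(W)$, is negative. It is then not the largest, and $\x\in B(W)$ forces $x_j=0$. So $\calA_j(\x)$ has length zero, and by strict monotonicity nobody prefers it. Column $j$ of $W$ is therefore zero, which gives $e_j(W)=a_j\ge0$, a contradiction. Hence all the $e_j(W)$ vanish, and $W$ is a witness.
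\end{proof}

If $v_i$ is continuous and monotone, then $v_i+\varepsilon\mu$ is continuous and strictly monotone for every $\varepsilon>0$. The next lemma lets us remove this perturbation.

\begin{lemma}\label{lem:limit}
Assume that the valuations $v_i$ are continuous. Let $\varepsilon_\nu\to0$, and let $\calA^{(\nu)}$ be a multi-division realizing $\ba$ for the valuations $v_i+\varepsilon_\nu\mu$. If $\calA^{(\nu)}$ converges to a multi-division $\calA$, then $\calA$ realizes $\ba$ for the valuations $v_i$.
\end{lemma}

\begin{proof}
Along a subsequence, the witnesses $W^{(\nu)}$ converge to a matrix $W\in\calW$ with column sums $a_1,\ldots,a_q$. If $w_{ij}>0$, then $w^{(\nu)}_{ij}>0$ for all large $\nu$ in the subsequence. For these $\nu$ and for all $j'$, we have $v_i(\calA^{(\nu)}_j)+m\varepsilon_\nu\ge v_i(\calA^{(\nu)}_{j'})$. In the limit, agent $i$ prefers $\calA_j$ in $\calA$.
\end{proof}

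The rounding step is that of Igarashi and Meunier~\cite[Lemma~4]{IM}, who also use both demand vectors below (the second one for $q=3$).

\begin{lemma}\label{lem:round}
Let $q\ge2$, let $\calA$ realize $\ba$, and let $j^*\in[q]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a_j=(n-1)/q$ for all $j$, then there is an envy-free assignment with birthday choice $j^*$ whose group sizes differ by at most one.
\item If $a_j=k_j-1/q$ for all $j$, where the $k_j$ are positive integers with sum $n$, then there is an envy-free assignment $\pi$ with birthday choice $j^*$ such that $|\pi^{-1}(j)|=k_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be a witness. Consider the matrices of $\calW$ that vanish wherever $W$ does and whose $j$-th column sum lies between $\lfloor a_j\rfloor$ and $\lceil a_j\rceil$ for every $j$. They form a polytope containing $W$. Its vertices are integral, since the incidence matrix of a bipartite graph is totally unimodular. Take a vertex minimizing the sum of column $j^*$. This sum is an integer not larger than $a_{j^*}$, so it equals $\lfloor a_{j^*}\rfloor$. The vertex assigns each agent of $[n-1]$ to a piece she prefers, and we assign agent $n$ to piece $j^*$. Group $j^*$ then has size $\lfloor a_{j^*}\rfloor+1$, and every other group $j$ has size $\lfloor a_j\rfloor$ or $\lceil a_j\rceil$.

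In case (a), each size is $\lfloor(n-1)/q\rfloor$ or $\lfloor(n-1)/q\rfloor+1$. In case (b), each group $j$ has size at most $k_j$. Since the sizes sum to $n$, equality holds for all $j$.
\end{proof}

\subsection{Encoding divisions via tours}\label{subsec:encode}

A \emph{segment} is an interval of positive length in one layer. A \emph{tour} $\T$ is a finite sequence of segments that cover all layers and whose pairwise intersections have length zero. We lay the segments end to end, in the given order and each from left to right. This identifies the cake with $[0,m]$, up to finitely many points and in a length-preserving way. The points of $(0,m)$ where one segment ends and the next one starts are the \emph{joints} of $\T$. An \emph{arc} of $\T$ is a layered piece corresponding to a subinterval of $[0,m]$.

For $\x\in\Delta_{q-1}$, let $\calA^\T(\x)$ be the multi-division into consecutive arcs of lengths $mx_1,\ldots,mx_q$. The map $\x\mapsto\calA^\T(\x)$ satisfies the conditions of Lemma~\ref{lem:fixed}.

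A \emph{marking} consists of $4m-1$ \emph{marks}. Each mark is a point of one layer, marks on the same layer are distinct, and the left end of layer $1$ and the right end of layer $m$ are marks. Cutting every layer at its own marks produces segments, which we call \emph{cells}. At most $4m-3$ marks are interior to a layer, so there are at most $5m-3$ cells. A cell both of whose endpoints are marks of its layer is an \emph{anchor}.

The following lemma is the combinatorial core of the proof. It does not involve the agents.

\begin{lemma}\label{lem:tour}
For every marking, there is a tour $\T$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every segment of $\T$ is contained in a cell;
\item $\T$ has at most $6m-5$ joints, and changes layer at no more than $4(m-1)$ of them;
\item every arc of $\T$ that does not strictly contain an anchor is contiguous, is non-overlapping, and meets at most two layers.
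\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_\ell$ be the number of marks on layer $\ell$. Call this layer \emph{rich} if $r_\ell\ge3$, and \emph{poor} otherwise. Let $p$ be the number of poor layers. Since $4m-1>2m$, some layer is rich, so $p\le m-1$. When we consider a single rich layer, we write its marks as $t_1<\cdots<t_r$.

\smallskip
\emph{Step 1: the rich layers.}
Sort the rich layers so that the position $t_2$ of their second mark is nonincreasing. List their cells, layer after layer, and from left to right within each layer.

\smallskip
\emph{Step 2: the poor layers.}
For a rich layer $\ell$, set $h_\ell=\lfloor(r_\ell-3)/2\rfloor$. We have $h_\ell\ge(r_\ell-4)/2$ if $\ell$ is rich, and $-1\ge(r_\ell-4)/2$ if $\ell$ is poor. Summing over all layers gives
\[
\sum_{\ell\text{ rich}}h_\ell-p\;\ge\;\frac{(4m-1)-4m}{2}\;=\;-\frac12\,.
\]
The left-hand side is an integer, so it is nonnegative. We can thus give each poor layer its own pair $(\ell,g)$, where $\ell$ is a rich layer and $1\le g\le h_\ell$.

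Consider a poor layer with pair $(\ell,g)$. Write $h=h_\ell$, let $t_1<\cdots<t_r$ be the marks of layer $\ell$, and set $\tau=t_{h+2}$. Note that $r\ge2h+3$ and $0<\tau<1$. Split the poor layer at $\tau$, which splits at most one of its cells. We insert the two parts into the list as \emph{detours}, each with its segments in left-to-right order (see Figure~\ref{fig:tour}).
\begin{itemize}
\item The part $[\tau,1]$ is inserted at the mark $t_{g+1}$ of layer $\ell$, that is, between the anchors $[t_g,t_{g+1}]$ and $[t_{g+1},t_{g+2}]$. Both anchors lie in $[0,\tau]$, because $g+2\le h+2$.
\item The part $[0,\tau]$ is inserted at the mark $t_{h+g+2}$ of layer $\ell$, that is, between the anchors $[t_{h+g+1},t_{h+g+2}]$ and $[t_{h+g+2},t_{h+g+3}]$. These anchors exist because $h+g+3\le2h+3\le r$. Both lie in $[\tau,1]$, because $h+g+1\ge h+2$.
\end{itemize}
The marks $t_2,\ldots,t_{h+1},t_{h+3},\ldots,t_{2h+2}$ are distinct and differ from $t_1$ and $t_r$. So each mark receives at most one detour, and the first and last marks of a rich layer receive none.

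Let $\T$ be the resulting tour. Property (i) holds by construction. The tour has at most $5m-3+p\le6m-4$ segments, and hence at most $6m-5$ joints. It changes layer $m-p-1$ times between rich layers, and twice for each of the $2p$ detours. The total is $m-1+3p\le4(m-1)$. This proves (ii).

\smallskip
\emph{Step 3: the arcs.}
The anchors of the rich layers are segments of $\T$. Let $[b_1,c_1],\ldots,[b_M,c_M]$ be their positions in $[0,m]$, from left to right, and set $b_0=0$ and $c_{M+1}=m$. Consider an arc $[\alpha,\beta]$ that does not strictly contain an anchor. If it is an anchor, there is nothing to prove, so assume that it contains no anchor. Let $u$ be the smallest index in $[M]$ with $b_u\ge\alpha$, and let $u=M+1$ if there is no such index. Then $[\alpha,\beta]\subseteq[b_{u-1},c_u]$. We distinguish three cases.

If $u=1$ or $u=M+1$, then $[b_{u-1},c_u]$ is the interval $[0,t_2]$ of the first rich layer or the interval $[t_{r-1},1]$ of the last one. The arc is then an interval of a single layer.

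Suppose next that anchors $u-1$ and $u$ are on the same layer. They are of the form $[t_{s-1},t_s]$ and $[t_s,t_{s+1}]$, and between them there is either nothing or a single detour. If the arc intersects both anchors in positive length, it contains a final part of the first and an initial part of the second, and these parts join at $t_s$. So in all cases the arc has at most one interval in the rich layer. If there is a detour, the arc has at most one further interval, which lies in the corresponding poor layer. By Step~2, these two intervals are on opposite sides of $\tau$, so they do not overlap.

Suppose finally that anchors $u-1$ and $u$ are on two consecutive rich layers, with marks $t_1<\cdots<t_r$ and $t'_1<\cdots<t'_{r'}$ respectively. Then $[b_{u-1},c_u]$ consists of the interval $[t_{r-1},1]$ of the former layer, followed by the interval $[0,t'_2]$ of the latter. By Step~1 and since $r\ge3$, we have $t'_2\le t_2\le t_{r-1}$. The arc thus has at most one interval in each of these two layers, and these intervals do not overlap. This proves (iii).
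\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.8]
\fill[black!15] (1,0) rectangle (9,1);
\draw[thick] (0,0) rectangle (10,1);
\foreach \pos/\lab in {1/1,3/2,5/3,7/4,9/5}{
  \draw[thick] (\pos,0) -- (\pos,1);
  \node at (\pos,1.35) {$t_{\lab}$};
}
\draw[thick] (0,-1) rectangle (10,0);
\draw[thick] (5,-1) -- (5,0);
\node at (5,-1.35) {$\tau$};
\node at (0.5,0.5) {$1$};
\node at (2,0.5) {$2$};
\node at (7.5,-0.5) {$3$};
\node at (4,0.5) {$4$};
\node at (6,0.5) {$5$};
\node at (2.5,-0.5) {$6$};
\node at (8,0.5) {$7$};
\node at (9.5,0.5) {$8$};
\node[left] at (0,0.5) {rich};
\node[left] at (0,-0.5) {poor};
\end{tikzpicture}
\caption{A rich layer with five marks receives the two parts of a poor layer. The anchors are shaded, and the numbers give the order of the tour.}
\label{fig:tour}
\end{figure}

\subsection{Proof of Theorems~\ref{thm:equal} and~\ref{thm:sizes}}

Both theorems follow from a fractional statement.

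\begin{proposition}\label{prop:frac}
Assume that the valuations are continuous and monotone. Let $\ba$ be a demand vector such that
\begin{equation}\label{eq:small}
\sum_{j\in J}a_j<\frac{n-1}{4m-2}\qquad\text{for every $J\subseteq[q]$ with $|J|\le6m-5$.}
\end{equation}
Then $\ba$ is realized by a feasible and contiguous multi-division in which every layered piece meets at most two layers, and at most $4(m-1)$ layered pieces meet two layers.
\end{proposition}

\begin{proof}
We first assume that the valuations are strictly monotone.

\smallskip
\emph{The first division.}
Consider the tour whose segments are the layers $1,\ldots,m$, in this order. Apply Lemma~\ref{lem:fixed} to this tour, with $4m-2$ pieces and all demands equal to $(n-1)/(4m-2)$. We get points $0=z_0\le z_1\le\cdots\le z_{4m-2}=m$ such that the arcs $\calR_s=[z_{s-1},z_s]$ form a multi-division $\calR$ realizing these demands. Let $F_s$ be the set of agents in $[n-1]$ who prefer $\calR_s$ in $\calR$. The entries of a witness are at most $1$, so
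\begin{equation}\label{eq:fans}
|F_s|\ge\frac{n-1}{4m-2}\qquad\text{for all $s\in[4m-2]$.}
\end{equation}
In particular, each $\calR_s$ is preferred by someone and therefore has positive length. The $4m-1$ points $z_s$ are thus distinct.

We turn these points into a marking. A point $z_s\in[\ell-1,\ell)$ becomes the mark $z_s-\ell+1$ on layer $\ell$, and $z_{4m-2}$ becomes the right end of layer $m$. Every cell is then contained in some $\calR_s$, and every anchor is equal to some $\calR_s$.

\smallskip
\emph{The second division.}
Let $\T$ be the tour given by Lemma~\ref{lem:tour} for this marking. By Lemma~\ref{lem:fixed}, some multi-division $\calA=\calA^\T(\x)$ into $q$ arcs realizes $\ba$. Let $W$ be a witness. Let $J$ be the set of indices $j$ such that the subinterval of $[0,m]$ corresponding to $\calA_j$ has a joint in its interior. These interiors are pairwise disjoint, so $|J|\le6m-5$ by Lemma~\ref{lem:tour}(ii). If $j\notin J$, then $\calA_j$ lies within one segment of $\T$. By Lemma~\ref{lem:tour}(i), it is then contained in a piece of $\calR$, say $\calR_{s(j)}$.

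We claim that no piece of $\calA$ strictly contains an anchor. Otherwise, there are indices $j_0$ and $s$ with $\calR_s\subsetneq\calA_{j_0}$. For every $i\in F_s$ and every $j\notin J$, we have
\begin{equation}\label{eq:chain}
v_i(\calA_j)\le v_i(\calR_{s(j)})\le v_i(\calR_s)<v_i(\calA_{j_0})\,,
\end{equation}
and thus $w_{ij}=0$. Together with~\eqref{eq:fans}, this gives
\[
\frac{n-1}{4m-2}\le|F_s|=\sum_{i\in F_s}\sum_{j\in J}w_{ij}\le\sum_{j\in J}a_j\,,
\]
which contradicts~\eqref{eq:small}. The claim is proved.

By Lemma~\ref{lem:tour}(iii), the multi-division $\calA$ is feasible and contiguous, and each of its pieces meets at most two layers. A piece meeting two layers has in its interior a joint at which $\T$ changes layer. By Lemma~\ref{lem:tour}(ii), there are at most $4(m-1)$ such pieces.

\smallskip
\emph{Removing strictness.}
Now let the valuations be merely monotone. For each positive integer $\nu$, the case just treated gives a multi-division $\calA^{(\nu)}$ with the required properties for the valuations $v_i+\frac1\nu\mu$. Pass to a subsequence along which the set of pairs $(j,\ell)$ such that $\calA^{(\nu)}_j$ meets layer $\ell$ is constant, and along which the endpoints of the corresponding intervals converge. The lengths of intervals and of their pairwise intersections depend continuously on the endpoints. The limit intervals therefore form a feasible and contiguous multi-division $\calA$, and $\calA_j$ meets only layers met by $\calA^{(\nu)}_j$. By Lemma~\ref{lem:limit}, $\calA$ realizes $\ba$.
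\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Set $a_j=(n-1)/q$ for all $j$. Condition~\eqref{eq:small} holds because $(6m-5)/q<1/(4m-2)$. Apply Proposition~\ref{prop:frac}, and then Lemma~\ref{lem:round}(a) for each birthday choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}]
The hypothesis rules out $q=1$. Set $a_j=k_j-1/q$ for all $j$, which defines a demand vector. Let $J\subseteq[q]$ be nonempty, with $|J|\le6m-5$. The integer $(4m-2)\sum_{j\in J}k_j$ is smaller than $n$, so
\[
\sum_{j\in J}a_j<\sum_{j\in J}k_j\le\frac{n-1}{4m-2}\,.
\]
Condition~\eqref{eq:small} thus holds, the case of the empty set being clear. Apply Proposition~\ref{prop:frac}, and then Lemma~\ref{lem:round}(b) for each birthday choice.
\end{proof}

\section{Envy-free division of a two-layered cake}\label{sec:two}

Section~\ref{sec:tour} requires many groups. With two layers, we can deal with any number of groups and describe exactly the sizes that can be guaranteed.

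\begin{theorem}\label{thm:two}
Let $m=2$ and $q\ge2$, and let $k_1,\ldots,k_q$ be positive integers with sum $n$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $k_j\le\lceil n/2\rceil$ for all $j\in[q]$.
\item For all continuous monotone valuations, there is a feasible and contiguous multi-division into $q$ layered pieces that admits, for every birthday choice, an envy-free assignment $\pi$ with $|\pi^{-1}(j)|=k_j$ for all $j\in[q]$.
\end{enumerate}
Moreover, if \textup{(a)} holds, the multi-division can be chosen so that at most two layered pieces meet both layers. If \textup{(a)} fails, then \textup{(b)} fails already for additive valuations.
\end{theorem}

For the proof, we close the two layers into a circle and cut it into arcs. Only an arc longer than half of the circle can violate a constraint, and there is at most one such arc. We let the division rotate with the lengths of its arcs, so that an arc that is too long covers a half favored by a majority.

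\subsection{Preliminaries}

Identify the cake with the circle $\R/2\Z$, where $[0,1]$ is the first layer and $[1,2]$ is the second one. The position of a point within its layer is obtained by reducing modulo $1$. For $\theta\in\R$ and $\lambda\in[0,2]$, let $\calC(\theta,\lambda)$ be the layered piece corresponding to the arc $[\theta,\theta+\lambda]$. It depends continuously on $(\theta,\lambda)$.

If $\lambda\le1$, then $(\theta,\theta+\lambda)$ contains at most one integer, and reduction modulo $1$ is injective on this open interval. Hence $\calC(\theta,\lambda)$ is contiguous and non-overlapping whenever $\lambda\le1$.

The half-circles $\calC(\theta,1)$ are the diagonal pieces of Hosseini et al.~\cite{HIS}, and the next lemma is a variant of their majority switching point.

\begin{lemma}\label{lem:majority}
If the valuations are continuous, then there are $\theta^*\in\R$ and a set $F\subseteq[n-1]$ with $|F|\ge\lceil n/2\rceil$ such that $v_i(\calC(\theta^*,1))\ge v_i(\calC(\theta^*+1,1))$ for all $i\in F$.
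\end{lemma}

\begin{proof}
The function $f_i(\theta)=v_i(\calC(\theta,1))-v_i(\calC(\theta+1,1))$ is continuous and satisfies $f_i(\theta+1)=-f_i(\theta)$. So there is a $\theta$ with $f_1(\theta)=0$. The sets $\{i\in[n-1]:f_i(\theta)\ge0\}$ and $\{i\in[n-1]:f_i(\theta+1)\ge0\}$ cover $[n-1]$, and both contain agent $1$. Their sizes thus sum to at least $n$. We take for $F$ a largest of the two sets, and we take $\theta^*=\theta$ or $\theta^*=\theta+1$ accordingly.
\end{proof}

\subsection{An upper bound on the group sizes}

The obstruction to large groups is no harder to prove for an arbitrary number of layers.

\begin{proposition}\label{prop:upper}
For all $m\ge2$ and $n\ge2$, there are additive valuations such that, in every feasible and contiguous multi-division, each layered piece is preferred by at most $\lceil n/m\rceil+m-2$ agents of $[n-1]$.
\end{proposition}

\begin{proof}
For $i\in[n-1]$, let $\ell(i)\in[m]$ be congruent to $i$ modulo $m$, and let $I_i=[\frac{i-1}{n-1},\frac{i}{n-1}]$. Define $v_i(\calL)$ as the measure of $L_{\ell(i)}\cap I_i$. Since the whole cake is allocated, a piece preferred by agent $i$ has positive value for her.

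Let $\calL$ be contiguous and non-overlapping, and let $i_1<\cdots<i_k$ be the agents of $[n-1]$ who give it a positive value. We may assume that $k\ge1$. For each $u\in[k]$, choose a point $y_u$ interior to both $I_{i_u}$ and $L_{\ell(i_u)}$. We have $y_1<\cdots<y_k$. The sets $L_\ell$ are intervals with pairwise disjoint interiors, so the indices $u$ with a given value of $\ell(i_u)$ are consecutive. There are thus at most $m-1$ indices $u$ with $\ell(i_{u+1})\ne\ell(i_u)$. For these indices we have $i_{u+1}-i_u\ge1$, and for the other ones we have $i_{u+1}-i_u\ge m$. Therefore
\[
n-2\ge i_k-i_1\ge m(k-1)-(m-1)^2\,.
\]
This gives $k\le\frac{n-1}{m}+m-1$, and we conclude with the identity $\lfloor\frac{n-1}{m}\rfloor=\lceil\frac nm\rceil-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Suppose that (a) fails, so that $k_j>\lceil n/2\rceil$ for some $j$. Take the valuations of Proposition~\ref{prop:upper} for $m=2$, and a birthday choice different from $j$. Group $j$ would have to consist of $k_j$ agents of $[n-1]$ preferring the same layered piece, which is impossible. So (b) fails for these additive valuations.

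Suppose now that (a) holds, and let the valuations be continuous and monotone. Set $a_j=k_j-1/q$ for all $j$. Let $\theta^*$ and $F$ be given by Lemma~\ref{lem:majority}. Fix $\varepsilon>0$, and let $\varphi\colon[0,2]\to[0,1]$ be a continuous function with $\varphi(\lambda)=0$ for $\lambda\le1$ and $\varphi(\lambda)=1$ for $\lambda\ge1+\varepsilon$. For $\x\in\Delta_{q-1}$, define
\[
\lambda_j=2x_j\,,\qquad
\sigma_j=\sum_{j'<j}\lambda_{j'}\,,\qquad
\theta(\x)=\theta^*-\sum_{j=1}^q\varphi(\lambda_j)\,\sigma_j\,,\qquad
\calA_j(\x)=\calC\big(\theta(\x)+\sigma_j,\lambda_j\big)\,.
\]
These consecutive arcs form a multi-division, and the map $\x\mapsto\calA(\x)$ satisfies the conditions of Lemma~\ref{lem:fixed}. So some $\calA(\x)$ realizes $\ba$ for the valuations $v_i^\varepsilon=v_i+\varepsilon\mu$. Let $W$ be a witness.

We claim that $\lambda_j<1+\varepsilon$ for all $j$. Suppose that $\lambda_j\ge1+\varepsilon$. All the other arcs then have length less than $1$, so $\theta(\x)+\sigma_j=\theta^*$. Hence $\calA_j(\x)$ strictly contains $\calC(\theta^*,1)$, and every other piece is contained in $\calC(\theta^*+1,1)$. The two half-circles have the same length, so the perturbation does not affect their comparison. For $i\in F$ and $j'\ne j$, we get
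\[
v_i^\varepsilon(\calA_{j'}(\x))\le v_i^\varepsilon(\calC(\theta^*+1,1))\le v_i^\varepsilon(\calC(\theta^*,1))<v_i^\varepsilon(\calA_j(\x))\,.
\]
Thus $w_{ij}=1$ for all $i\in F$, and $a_j\ge|F|\ge\lceil n/2\rceil\ge k_j$. This contradicts the definition of $a_j$ and proves the claim.

Let $\varepsilon$ tend to $0$ along a sequence for which the lengths $\lambda_1,\ldots,\lambda_q$ and the point $\theta(\x)$ of the circle converge. The multi-divisions converge to a multi-division $\calA$ into consecutive arcs of length at most $1$, which is therefore feasible and contiguous. It realizes $\ba$ by Lemma~\ref{lem:limit}, and Lemma~\ref{lem:round}(b) provides the assignments. Finally, an arc meeting both layers has one of the two integer points of the circle in its interior, so there are at most two such arcs.
\end{proof}

\section{Concluding remarks}

For continuous monotone valuations, Theorems~\ref{thm:equal} and~\ref{thm:sizes} replace the prime power assumption by a bound on the number or the sizes of the groups. We end with one more consequence and with the limits of the method.

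\smallskip
\paragraph{\emph{Two layers without a birthday agent.}}
Suppose that all $n$ valuations are known, continuous, and monotone. Then sizes $k_1,\ldots,k_q$, with $q\ge2$, can be guaranteed on two layers if and only if none exceeds $\lfloor n/2\rfloor+1$. For sufficiency, add a dummy birthday agent and increase a smallest size by one. All sizes are then at most $\lfloor n/2\rfloor+1=\lceil(n+1)/2\rceil$. Apply Theorem~\ref{thm:two} and let the dummy agent choose the piece of the enlarged group. Necessity is Proposition~\ref{prop:upper} with $n+1$ in place of $n$.

\smallskip
\paragraph{\emph{The gap between $m$ and $m^2$.}}
Fix $m$ and let $n$ grow. Theorem~\ref{thm:sizes} allows one group to contain a fraction of the agents arbitrarily close to $1/(4m-2)$, if the other groups are small enough. By Proposition~\ref{prop:upper}, this is optimal up to a factor of $4$. When many groups have the largest size, however, we only reach a fraction of order $1/m^2$ for each. The loss comes from the counting argument: an anchor is preferred by a fraction of order $1/m$ of the agents, and these agents may spread over a number of pieces of order $m$. We do not know whether there is a constant $c>0$ such that, for every $m$, all sizes up to $cn/m$ can be guaranteed.

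\smallskip
\paragraph{\emph{Limitation of the approach.}}
Inequality~\eqref{eq:chain} compares pieces of two unrelated multi-divisions, which is why we work with valuations. The monotonicity of choice functions defined in~\cite{IM} only compares multi-divisions piece by piece, and our proofs do not apply under that weaker assumption. Moreover, our layers are cut at different positions, so our results say nothing about divisions made with $q-1$ long knives, that is, with the same cuts in all layers.

\end{document}
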